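\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}

\title{A small rank penalty can be worse than an exact one:\\ worst-case bounds for the proximal DC algorithm with sieving strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The supervised distance preserving projection (SDPP) is a least squares problem over positive semidefinite $d\times d$ matrices of rank at most $r$. Ding, Song and Yu replace the rank constraint by a difference-of-convex (DC) penalty with parameter $c$, and prove, without a rate, that their inexact proximal DC algorithm with sieving strategy (s-iPDCA) converges. We show how little can be added to this guarantee. Let $q=\lfloor (d-r)/40\rfloor\ge2$. We construct an SDPP instance with strongly convex loss on which, for every sufficiently small $c$ and an open set of initial points, the distance to a global minimizer after $l$ serious steps has exact order $l^{-1/(2^{q^2}-2)}$. A second instance has at least $2^{q^2-1}$ distinct local minimum values for every sufficiently small $c$. Conversely, bounded runs always converge at the rate $O(l^{-1/2^{10d^2}})$, and there are at most $2^{7d^2}$ local minimum values. Above an explicit threshold for $c$, these upper bounds hold with $dr$ in place of $d^2$. For $r\le d/2$, the worst-case reciprocal rate exponent and the worst-case number of local minimum values are therefore both $2^{\Theta(d^2)}$. When $r=1$, both are $2^{O(d)}$ above the threshold.
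\end{abstract}

\section{Introduction}

The supervised distance preserving projection (SDPP) of Zhu et al.\ \cite{ZSC} reduces the dimension of data by a matrix $P\in\mathbb R^{d\times r}$. It chooses $P$ so that projected distances between neighboring points imitate the distances between their responses. In the variable $U=PP^\top$, this is a rank constrained least squares semidefinite program. Using the penalty of Gao and Sun \cite{GS}, Ding, Song and Yu \cite{DSY} replace it by
\begin{equation}\label{dc}
\min_{U\in\mathcal S^d_+}\ J_c(U)=\frac1n\|\mathcal A(U)-b\|^2+c\big(\tr U-\|U\|_{(r)}\big),\qquad c>0 .
\end{equation}
They solve \eqref{dc} by an inexact proximal DC algorithm with sieving strategy (s-iPDCA), and prove convergence to a stationary point under a restricted isometry property (RIP). Their outer loop starts from the convex problem $c=0$ and a very small penalty, on the grounds that \eqref{dc} is then easy, and raises $c$ until the rank constraint holds. We ask which rate can be added to their theorem, and whether small penalties are really the easy case.

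Rates for such methods come from the Kurdyka--{\L}ojasiewicz (KL) exponent \cite{AB,LPT}. Yu, Li and Pong \cite{YLP} gave an explicit exponent for rank constrained least squares, and Chen, Sun and Zhang \cite{CSZ} gave explicit error bounds for rank constrained affine sets. In both works the reciprocal of the H\"older exponent is exponential in the number of variables of a polynomial reformulation, as in the inequality of D'Acunto and Kurdyka \cite{DK}. Much better exponents hold for structured problems \cite{JO}.

The classical lower bounds rest on repeated squaring, as in the examples of Khachiyan (see \cite{PT}), Koll\'ar \cite{Ko} and Sturm \cite{St}. In matrix form they spend a row and a column on each squaring, which gives order $2^{O(d)}$. For convex semidefinite systems Sturm proved that the H\"older exponent is never worse than this, and Ding \cite{Di} recently carried his bound over to overparameterized factorizations. As we show below, the exact penalty with $r=1$ is also limited to $2^{O(d)}$. One might expect the same of every value of $c$ in between. This is false.

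Our results have three parts. Put $q=\lfloor(d-r)/40\rfloor$ and assume $q\ge2$.
\begin{enumerate}
\item On one SDPP instance with injective $\mathcal A$, and for all small $c$, the KL exponent at a global minimizer is exactly $1-2^{-q^2}$. From an open set of initial points, the error of s-iPDCA after $l$ serious steps has exact order $l^{-1/(2^{q^2}-2)}$, however the admissible errors are chosen. If the proximal parameter is small, the same happens from the solution of the convex problem, for an arc of choices of the first subgradient (Theorem~\ref{slow}).
\item On a second such instance, \eqref{dc} has at least $2^{q^2-1}$ distinct local minimum values for all small $c$ (Theorem~\ref{many}).
\item For $r\le d/2$, both results are optimal up to the constant multiplying $d^2$ in the exponent. For $c$ above an explicit threshold, the upper bounds improve from $2^{O(d^2)}$ to $2^{O(dr)}$ (Theorem~\ref{upper}).
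\end{enumerate}
The third part applies standard tools, in the manner of \cite{YLP}. The first two are the main contribution, and the third shows that when $r\ll d$ they cannot be obtained in the exact penalty regime. The difficulty is that \eqref{dc} has no linear constraints, and that for $r=1$ its concave part involves a single eigenvector. Nevertheless $\Omega(d^2)$ quadratic equations must hold exactly along a curve of nearly optimal points. We achieve this with a complementarity system that squares a matrix exactly and whose residual is an arbitrarily small perturbation of the squared Frobenius norm (Proposition~\ref{core}).

We write $\mathcal S^d$ and $\mathcal S^d_+$ for the symmetric and the positive semidefinite matrices, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. For $U\in\mathcal S^d$ we put $\|U\|_{(r)}=\lambda_1+\dots+\lambda_r$, where $1\le r<d$. This is the Ky Fan norm on $\mathcal S^d_+$. The relation $u\asymp v$ means $K^{-1}v\le u\le Kv$. Constants $K$ may change from line to line and may depend on the instance, and constants in rates may depend on the run.

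\section{The penalized supervised distance preserving projection}

An SDPP instance consists of points $x_1,\dots,x_n\in\mathbb R^d$, responses $y_i$ and neighborhoods $\mathcal N(x_i)$. Its loss is
\[
J(U)=\frac1n\sum_{i}\sum_{x_j\in\mathcal N(x_i)}\Big((x_i-x_j)^\top U(x_i-x_j)-\|y_i-y_j\|^2\Big)^2=\frac1n\|\mathcal A(U)-b\|^2 .
\]
Let $H(V)=\frac1n\|\mathcal A(V)\|^2$. It is a nonnegative combination of forms $H_\tau(V)=(\tau^\top V\tau)^2$, so it is not an arbitrary quadratic form. We call a form \emph{totally symmetric} if it is a linear combination of the forms $V_{ij}V_{kl}+V_{ik}V_{jl}+V_{il}V_{jk}$. These forms correspond to symmetric tensors of order four, so the $H_\tau$ span them. Our instances are perturbations of
\[
H_0(V)=\tfrac12(\tr V)^2+\|V\|^2-V_{11}^2 .
\]

\begin{proposition}\label{real}
For every totally symmetric form $H$ close enough to $H_0$, the following statements hold.

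(1) $H$ is positive definite, and $\frac13\|U\|^2\le H(U)\le2r\|U\|^2$ for all $U\succeq0$ of rank at most $r$.

(2) For every $\hat U\succeq0$ there is an SDPP instance with $J(U)=H(U-\hat U)$. Its neighborhoods consist of the nearest neighbor, and its responses are $y_i=\hat U^{1/2}x_i$.
\end{proposition}

\begin{proof}
For statement (1), $H_0$ is clearly positive definite. If $U\succeq0$ has rank at most $r$, then $U_{11}^2\le(\tr U)^2\le r\|U\|^2$. Hence $\frac12\|U\|^2\le H_0(U)\le\frac32r\|U\|^2$, and (1) follows by continuity.

For statement (2), we use the argument behind Hilbert's identities \cite{Re}. Let $\tau=(1,g)$ with $g$ standard Gaussian in $\mathbb R^{d-1}$. For $V=\left(\begin{smallmatrix}z&v^\top\\ v&B\end{smallmatrix}\right)$,
\[
\mathbb E\,H_\tau(V)=(z+\tr B)^2+4\|v\|^2+2\|B\|^2=2H_0(V).
\]
In particular $H_0$ is totally symmetric. Suppose that it is not interior to the convex cone generated by all the $H_\tau$. A separating functional then gives a nonzero homogeneous quartic $\varphi\ge0$ with $\mathbb E\varphi(1,g)\le0$, which is impossible. So every $H$ near $H_0$ equals $\sum_{i=1}^pH_{\tau_i}$ for some $p$ and some $\tau_i\ne0$. Take $n=2p$ points with $x_{2i}-x_{2i-1}=p^{1/4}\tau_i$, and place the $p$ pairs far apart. Each pair occurs twice in $J$, and so $J(U)=H(U-\hat U)$.
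\end{proof}

\begin{remark}
Multiplying all points and responses by a common factor only rescales the parameters of the problem and of the algorithm. By statement (1), the factor can be chosen so that the RIP assumed in \cite{DSY} holds with constant at most $(6r-1)/(6r+1)$.
\end{remark}

\section{The inexact proximal DC algorithm with sieving strategy}

Write $J_c=f_1-f_2$, where $f_1=J+c\tr$ and $f_2=c\|\cdot\|_{(r)}$. At a stability center $U$, s-iPDCA takes $W=cQQ^\top$, where the $r$ columns of $Q$ are orthonormal leading eigenvectors of $U$. For a proximal parameter $\alpha>0$ and some error $\Delta$, it computes
\[
V=\arg\min_{X\succeq0}\ f_1(X)-\langle W+\Delta,X\rangle+\tfrac\alpha2\|X-U\|^2 .
\]
If $\|\Delta\|<\frac{(1-\kappa)\alpha}2\|V-U\|$, with fixed $\kappa\in(0,1)$, the step is \emph{serious} and $V$ becomes the center. Otherwise the step is \emph{null}, and the center is kept. We record only the serious steps.

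\begin{definition}
A \emph{run} is a sequence $U_0,U_1,\ldots$ in $\mathcal S^d_+$, with matrices $W_l=cQ_lQ_l^\top$ chosen as above, such that $D_l=U_l-U_{l-1}$ satisfies, for some $\Delta_l$,
\begin{equation}\label{run}
Y_l:=\nabla f_1(U_l)-W_{l-1}+\alpha D_l-\Delta_l\succeq0,\qquad Y_lU_l=0,\qquad\|\Delta_l\|\le\tfrac\alpha2\|D_l\| .
\end{equation}
\end{definition}

This covers every $\kappa$, every tolerance sequence and the exact proximal DC algorithm. A finite sequence of serious steps can be continued to a run by exact steps. Null steps only add iterations, so our lower bounds also apply to the total iteration count.

\begin{lemma}\label{descent}
Along a run, the numbers $\phi_l=f_1(U_l)-\langle W_{l-1},U_l\rangle$ satisfy
\[
J_c(U_l)\le\phi_l\le J_c(U_{l-1})-\tfrac\alpha2\|D_l\|^2-H(D_l).
\]
\end{lemma}

\begin{proof}
We have $\langle W_{l-1},U\rangle\le f_2(U)$ for all $U$, with equality at $U_{l-1}$. This gives the first inequality. Expanding $f_1$ at $U_l$, it also gives
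\[
J_c(U_{l-1})=\phi_l-\langle Y_l-\alpha D_l+\Delta_l,D_l\rangle+H(D_l).
\]
It remains to use $-\langle Y_l,D_l\rangle=\langle Y_l,U_{l-1}\rangle\ge0$ and the bound on $\Delta_l$.
\end{proof}

The next lemma is standard \cite{AB}.

\begin{lemma}\label{rec}
Let $R>2$. If $\psi_l\ge0$ and $\psi_l^{2-2/R}\le K(\psi_{l-1}-\psi_l)$ for all large $l$, then $\psi_l=O(l^{-R/(R-2)})$.
\end{lemma}

\begin{proof}
The sequence is eventually nonincreasing, and we may assume that it is positive. Put $\beta=1-2/R$. If $\psi_{l-1}\le2\psi_l$, then
$\psi_l^{-\beta}-\psi_{l-1}^{-\beta}\ge\beta\psi_{l-1}^{-\beta-1}(\psi_{l-1}-\psi_l)\ge\beta2^{-\beta-1}/K$.
Otherwise this difference is at least $(2^\beta-1)\psi_{l-1}^{-\beta}$. So $\psi_l^{-\beta}$ grows at least linearly.
\end{proof}

\section{Convergence rate analysis}

\subsection{Upper bounds for all instances}

We use two facts about a polynomial $\mathcal L$ of degree four in $N$ variables.
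\begin{itemize}
\item Near each critical point $\bar z$, one has $|\mathcal L(z)-\mathcal L(\bar z)|^{1-1/R}\le K\|\nabla\mathcal L(z)\|$ with $R=4\cdot9^{N-1}$ \cite{DK}.
\item The critical set is defined by cubic equations, so it has at most $3\cdot5^{N-1}$ connected components \cite{Mi}. Since $\mathcal L$ is constant on each component, this also bounds the number of critical values.
\end{itemize}

\begin{theorem}\label{upper}
Let $\mathcal A$ be any linear map, with operator norm $\|\mathcal A\|$, and put $\bar c=\frac2n\|\mathcal A\|\|b\|$. Set $s=r$ if $c>\bar c$, and $s=d$ otherwise. The following statements hold.

(1) Every bounded run has a limit $U_\infty$, and $\|U_l-U_\infty\|=O(l^{-1/2^{10ds}})$.

(2) At the local minimizers of \eqref{dc}, $J_c$ takes at most $2^{7ds}$ distinct values.
\end{theorem}

\begin{proof}
First we prove (1). By Lemma~\ref{descent} and $J_c\ge0$, the sequence $\phi_l$ decreases to a limit $\phi_\infty$, and $D_l\to0$.

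We claim that $\rank U_l\le s$ for large $l$. Only the case $c>\bar c$ needs proof. We have $Y_l=\nabla J(U_l)+(cI-W_{l-1})+o(1)$ and $cI-W_{l-1}\succeq0$. So $\langle Y_l,U_l\rangle=0$ gives $\langle\mathcal AU_l-b,\mathcal AU_l\rangle\le o(1)$. Since
\[
\|\mathcal AU-b\|^2\le\|b\|^2+2\langle\mathcal AU-b,\mathcal AU\rangle ,
\]
we obtain $\limsup\|\nabla J(U_l)\|\le\bar c$. Thus $Y_l$ is eventually positive definite on $\ker W_{l-1}$, which has dimension $d-r$. The claim follows from $Y_lU_l=0$.

For $P\in\mathbb R^{d\times s}$, $Q\in\mathbb R^{d\times r}$ and $\Lambda\in\mathcal S^r$, define
\[
\mathcal L(P,Q,\Lambda)=f_1(PP^\top)-c\langle QQ^\top,PP^\top\rangle+c\langle\Lambda,Q^\top Q-I\rangle .
\]
This is a quartic in $N\le3ds$ variables. Write $U_l=P_lP_l^\top$ and $U_lQ_l=Q_l\Lambda_l$, and put $z_l=(P_l,Q_{l-1},\Lambda_{l-1})$. From \eqref{run} and $Y_lP_l=0$,
\begin{equation}\label{lift}
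\mathcal L(z_l)=\phi_l,\qquad\nabla\mathcal L(z_l)=\big(2(\Delta_l-\alpha D_l)P_l,\ -2cD_lQ_{l-1},\ 0\big).
\end{equation}
The cluster points of $z_l$ form a compact set of critical points with value $\phi_\infty$. Cover it by finitely many neighborhoods on which the gradient inequality holds. For large $l$, the gaps $\psi_l=\phi_l-\phi_\infty$ then satisfy
\[
\psi_l^{2-2/R}\le K\|D_l\|^2\le K(\psi_{l-1}-\psi_l).
\]
By Lemma~\ref{rec} and the Cauchy--Schwarz inequality,
\[
\sum_{j=l+1}^{2l}\|D_j\|\le(2l\psi_l/\alpha)^{1/2}=O(l^{-1/(R-2)}).
\]
Summing over dyadic blocks proves (1), because $R\le9^{3ds}\le2^{10ds}$.

For statement (2), a local minimizer $U$ minimizes the convex majorant $f_1-\langle W,\cdot\rangle$ over $\mathcal S^d_+$. So the constant sequence $U$ is a run. By the claim and \eqref{lift}, $J_c(U)$ is a critical value of $\mathcal L$. There are at most $5^{3ds}\le2^{7ds}$ of these.
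\end{proof}

\subsection{The exact rate in a flat valley}

A poor KL exponent does not by itself make a run slow, since the iterates might avoid the flat direction. We now give conditions under which they cannot.

\begin{definition}\label{valley}
Let $M\ge4$ be even and $\bar U\succeq0$. Put $F=J_c-J_c(\bar U)$, and let $\mathcal M$ be the manifold of positive semidefinite matrices with the same rank as $\bar U$. We call $\bar U$ a \emph{valley point of order $M$} if the following conditions hold.

(a) $\lambda_r(\bar U)>\lambda_{r+1}(\bar U)$, so that $F$ is analytic near $\bar U$. Moreover, $\bar Y=\nabla F(\bar U)$ is strictly complementary to $\bar U$: $\bar Y\succeq0$, $\bar Y\bar U=0$ and $\rank\bar Y+\rank\bar U=d$.

(b) There are an affine function $\theta$ and an analytic curve $\gamma$ in $\mathcal M$, with $\gamma(0)=\bar U$ and $\theta(\gamma(t))=t$, such that $F(\gamma(t))=O(t^M)$ and
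\[
\|U-\gamma(\theta(U))\|^2+\theta(U)^M\le KF(U)\quad\text{for all }U\succeq0\text{ near }\bar U .
\]
\end{definition}

The KL exponent at $\bar U$ is the smallest $\vartheta$ such that, near $\bar U$, every subgradient of $F+\delta_{\mathcal S^d_+}$ has norm at least $K^{-1}F^\vartheta$. Here $\delta_{\mathcal S^d_+}$ is the indicator function.

\begin{proposition}\label{rate}
Let $\mathcal A$ be injective and $\bar U$ a valley point of order $M$. Put $e(U)=\|U-\bar U\|$. The following statements hold.

(1) The KL exponent at $\bar U$ is $1-1/M$.

(2) For each $\bar\alpha>0$ there are $\rho,\eta>0$ such that every run with $\alpha\le\bar\alpha$ that meets
\[
\mathcal O=\{U\succeq0:\ 0<e(U)<\rho,\ F(U)<\eta\,e(U)^2\}
\]
satisfies $e(U_l)\asymp l^{-1/(M-2)}$ as $l\to\infty$. The set $\mathcal O$ is open in $\mathcal S^d_+$ and contains $\gamma(t)$ for all small $t\neq0$.
\end{proposition}

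\begin{proof}
By (b), $e^M\le KF$ on $\mathcal S^d_+$ near $\bar U$, and the Hessian of $F|_{\mathcal M}$ at $\bar U$ is positive definite along $\{\theta=0\}$. The Morse lemma with parameters gives analytic coordinates $(t,w)$ on $\mathcal M$, with $t=\theta$, in which $F=\|w\|^2+\varphi(t)$. Here $\varphi(t)$ is the local minimum of $F|_{\mathcal M}$ on $\{\theta=t\}$, so $\varphi(t)\asymp t^M$ by (b). As $\varphi$ is analytic, the gradient along $\mathcal M$ satisfies $\|\grad F\|\asymp\|w\|+|t|^{M-1}$. Therefore, on $\mathcal M$ near $\bar U$,
\begin{equation}\label{nf}
F\le K\big(\|\grad F\|^2+e^M\big),\qquad F^{2-2/M}\le K\|\grad F\|^2 .
\end{equation}
We also use the identification of $\mathcal M$ under strict complementarity (cf.\ \cite{HL}). If $U\succeq0$ is near $\bar U$, $Y$ is near $\bar Y$ and $YU=0$, then counting ranks gives $U\in\mathcal M$, and $Y$ is normal to $\mathcal M$ at $U$.

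For statement (1), the subgradients at $U$ are $\nabla F(U)-Y$ with $Y\succeq0$ and $YU=0$. By identification they are bounded away from zero off $\mathcal M$. On $\mathcal M$ the shortest one is $\grad F(U)$, since the normal component of $\nabla F(U)$ is positive semidefinite by (a). So \eqref{nf} gives the exponent $1-1/M$, and the curve $w=0$ excludes any smaller one.

For statement (2), the assertions about $\mathcal O$ follow from $e(\gamma(t))\asymp|t|$ and $M\ge4$. Choose $\mu>0$ with $H\ge\mu\|\cdot\|^2$, and write $e_l=e(U_l)$ and $F_l=F(U_l)$. The constants in Steps 1 and 2 are uniform in $\alpha\le\bar\alpha$.

\emph{Step 1: one serious step.} Let $e_{l-1}$ be small. Then $W_{l-1}=\nabla f_2(U_{l-1})$, and $\nabla f_2$ is Lipschitz near $\bar U$. Substituting \eqref{run} into $\langle Y_l-\bar Y,U_l-\bar U\rangle\le0$ gives
\[
2\mu e_l^2+\alpha e_l(e_l-e_{l-1})\le Ke_{l-1}e_l+\tfrac\alpha2e_l(e_l+e_{l-1}).
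\]
Hence $e_l\le Ke_{l-1}$, and then $\|\nabla F(U_l)-Y_l\|\le K\|D_l\|$. So there is $\rho_1>0$ with the following property. If $e_{l-1}\le\rho_1$, then $U_l\in\mathcal M$, all the local estimates above apply at $U_l$, and $\|\grad F(U_l)\|\le K\|D_l\|$. Lemma~\ref{descent} gives $\mu\|D_l\|^2\le F_{l-1}-F_l$. Combining these facts with \eqref{nf}, we find $\sigma\in(0,1)$ such that
\begin{equation}\label{step}
F_l\le\sigma F_{l-1}+Ke_l^M,\qquad F_l^{2-2/M}\le K(F_{l-1}-F_l).
\end{equation}

\emph{Step 2: the run stays in the valley.} Choose $\eta>0$ so that $\beta=1-\sqrt{\eta/\mu}\ge\frac12$ and $\sigma'=\sigma\beta^{-M}<1$. Choose $\rho_2\le\rho_1$ with $K\rho_2^{M-2}\le(1-\sigma')\eta$, and then $\rho\le\rho_2$ with $K\eta\rho^2\le\rho_2^M$. We may assume $U_0\in\mathcal O$. We show by induction that $0<e_l\le\rho_2$ and $F_l\le\eta e_l^2$.

Suppose that this holds up to $l-1$. Then $e_l^M\le KF_l\le KF_0\le\rho_2^M$. Also $\|D_l\|\le\sqrt{F_{l-1}/\mu}\le(1-\beta)e_{l-1}$, so $e_l\ge\beta e_{l-1}>0$. By \eqref{step},
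\[
\frac{F_l}{e_l^j}\le\sigma'\,\frac{F_{l-1}}{e_{l-1}^j}+Ke_l^{M-j}\qquad(j=2,M).
\]
The case $j=2$ closes the induction. The case $j=M$ shows that $F_l/e_l^M$ is bounded along the run.

\emph{Step 3: the rate.} Lemma~\ref{rec} and \eqref{step} give $e_l\le KF_l^{1/M}=O(l^{-1/(M-2)})$. For large $l$, let $i<l$ be the last index with $e_i\ge2e_l$. Then $e_i\le2e_{i+1}<4e_l$, and
\[
e_l\le e_i-e_l\le\sum_{j=i+1}^l\|D_j\|\le\sqrt{lF_i/\mu}\le K\sqrt l\,e_l^{M/2}.
\]
Hence $e_l^{M-2}\ge1/(K^2l)$.
\end{proof}

\section{Worst-case instances}

Throughout this section, $q\ge2$, $d\ge r+40q$, $m=q^2$ and $h=5q-2$.

\subsection{A chain of squarings}

We first place $m$ successive squarings in the square of one $h\times h$ matrix. The index pattern is adapted from Strassen's degeneration of matrix multiplication to a diagonal tensor \cite{Str}.

\begin{lemma}\label{pack}
There are $E_1,\dots,E_m\in\mathcal S^h$ with disjoint supports and spectral norm $\sqrt2$, and a linear map $\mathcal K$ from $\mathcal S^h$ into their span, such that $X=\sum_ka_kE_k$ satisfies
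\[
\mathcal K(X^2)=\sum_{k<m}\chi_k(a)E_{k+1}.
\]
Here $\chi_k(a)-a_k^2$ is a sum of at most $q$ monomials $a_ia_j$, each with $\max\{i,j\}>k$.
\end{lemma}

\begin{proof}
Label the $h$ rows by $u_2,\dots,u_{2q}$, $v_{1-q},\dots,v_{q-1}$ and $w_1,\dots,w_q$. Identify $k\in\{1,\dots,m\}$ with $(i,j)\in\{1,\dots,q\}^2$ in lexicographic order. Let $E_{(i,j)}$ be the adjacency matrix of the path $u_{i+j},w_j,v_{i-j}$. Either edge determines $(i,j)$, so the supports are disjoint. The entry of $X^2$ in position $(u_{i+j},v_{i-j})$ is
\[
\chi_{(i,j)}(a)=\sum_sa_{(i-s,\,j+s)}\,a_{(i+s,\,j+s)},
\]
summed over the $s$ for which both factors exist. For $s\ne0$, one factor has first index larger than $i$. Let $\mathcal K(Z)$ be the sum over $k=(i,j)<m$ of $Z_{u_{i+j},v_{i-j}}E_{k+1}$.
\end{proof}

For $|t|<1$ and $\delta\in[0,1]^{m-1}$, consider the system
\begin{equation}\label{chain}
a_1=t,\qquad a_{k+1}=\varepsilon^2\big(\chi_k(a)-\delta_k\big)\quad(k<m).
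\end{equation}
We take $\varepsilon>0$ so small that $q\varepsilon^2\le\frac14$ and the right side is a contraction of $[-1,1]^m$. There is then a unique solution $a(t)$ in this cube. It is analytic in $t$ and continuous in $\delta$, and $a_k(t)=O(\varepsilon^2)$ for $k\ge2$.

\begin{lemma}\label{roots}
The following statements hold on the interval $|t|\le\frac12$.

(1) If $\delta=0$, then $|a_m(t)|\asymp|t|^{2^{m-1}}$.

(2) For some $\delta$, the function $a_m$ has finitely many zeros, and at least $2^{m-1}$ of them.
\end{lemma}

\begin{proof}
For statement (1), put $A_k=\max_{j\ge k}|a_j|$. By Lemma~\ref{pack},
\begin{equation}\label{sq}
|a_{j+1}-\varepsilon^2a_j^2|\le\tfrac14A_{j+1}.
\end{equation}
Using this for all $j\ge k$ gives $A_{k+1}\le\frac43\varepsilon^2A_k^2\le\frac12A_k$, so $A_k=|a_k|$. Now \eqref{sq} yields $\frac45\varepsilon^2a_k^2\le|a_{k+1}|\le\frac43\varepsilon^2a_k^2$, which proves (1).

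For statement (2), put $\delta_k=\omega^{2\cdot3^k}$ with $\omega>0$. We look for solutions with $a_m=0$ and $a_k=\omega^{3^k}v_k$ for $k<m$. In the equation for $a_{k+1}$, every term other than $\varepsilon^2(a_k^2-\delta_k)$ has a factor $a_j$ with $j>k$. After division by $\varepsilon^2\delta_k$, the equations therefore read
\[
v_k^2-1+\omega\,\pi_k(v,\omega)=0\qquad(k<m)
\]
with polynomials $\pi_k$. At $\omega=0$ there are $2^{m-1}$ nonsingular solutions $v\in\{\pm1\}^{m-1}$. They persist for small $\omega$ and give distinct small solutions of \eqref{chain}. By uniqueness in the cube, their values $t=a_1$ are distinct. Finally, $a_m(\frac12)\ne0$ for small $\omega$ by (1) and continuity, so the analytic function $a_m$ has finitely many zeros in the interval.
\end{proof}

\subsection{Squaring a matrix by complementarity}

Let $\mathcal E=\mathcal S^2\times\mathcal S^{2h}\times\mathcal S^{2h}$, with elements $\xi=(C,B)=(C,B_+,B_-)$. Let $\mathcal E_+$ be the subset where $B_\pm\succeq0$. To a quadratic form $G$ on $\mathcal E$ we attach the model DC function
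\[
\Phi_G(\xi)=G(\xi)-2\lambda_1(C)+1 .
\]
Split $T=B_++B_-$ into four $h\times h$ blocks, and put $T'=\frac12(T_{12}+T_{21})$ and $T''=\frac12(T_{11}-T_{22})$. Define linear functions of $\xi$ by
\[
\Gamma=C_{12}E_1+\mathcal K(T')-\varepsilon^2(\tr C)\sum_{k<m}\delta_kE_{k+1},
\]
\[
\Psi=\begin{pmatrix}\Gamma+(\tr C)I-T'&T''\\ T''&\Gamma-(\tr C)I+T'\end{pmatrix}.
\]
Let $\Gamma_m(\xi)$ be the coefficient of $E_m$ in $\Gamma$. We choose
\begin{equation}\label{G}
g(\xi)=2\langle B_+,B_-\rangle+\|B_+-B_--\varepsilon\Psi\|^2,\qquad G(\xi)=\|C\|^2+g(\xi)+\varepsilon\Gamma_m(\xi)^2 .
\end{equation}
On $\mathcal E_+$ we have $g\ge0$, with equality exactly when $B_+$ and $B_-$ are the positive and negative parts of $\varepsilon\Psi$. So $g=0$ is a matrix form of an absolute value equation \cite{MM}. With the circle $\mathcal C=\{vv^\top:v\in\mathbb R^2,\ \|v\|=1\}$,
\begin{equation}\label{Phi}
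\Phi_G(\xi)=\dist(C,\mathcal C)^2+g(\xi)+\varepsilon\Gamma_m(\xi)^2 .
\end{equation}

\begin{proposition}\label{core}
For small $\varepsilon$, uniformly in $\delta$, the following statements hold.

(1) $|G(\xi)-\|\xi\|^2|\le K\varepsilon\|\xi\|^2$.

(2) There is an analytic curve $B(t)=O(\varepsilon)$, $|t|\le\frac12$, such that $B_\pm(t)$ are positive semidefinite of rank $h$ and $B_+(t)B_-(t)=0$. For every $C\in\mathcal C$ with $C_{12}=t$,
\[
g(C,B(t))=0,\qquad\Gamma_m(C,B(t))=a_m(t),
\]
and $g(C,B)\ge\frac12\|B-B(t)\|^2$ whenever $B_\pm\succeq0$.
\end{proposition}

\begin{proof}
Statement (1) follows from $2\langle B_+,B_-\rangle+\|B_+-B_-\|^2=\|B\|^2$.

For statement (2), let $X=\sum_ka_k(t)E_k$, so that $\|X\|_2\le1/\sqrt2+O(\varepsilon^2)$. Put
\[
S=(I-\varepsilon^2X^2)^{1/2},\qquad\Omega=\begin{pmatrix}S&\varepsilon X\\ \varepsilon X&-S\end{pmatrix},\qquad
B_\pm(t)=\frac\varepsilon2\begin{pmatrix}S\pm X&0\\0&S\pm X\end{pmatrix}(I\pm\Omega).
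\]
Since $S$ and $X$ commute, $\Omega^2=I$. Since also $\tr\Omega=0$, the matrices $\frac12(I\pm\Omega)$ are complementary orthogonal projectors of rank $h$. The block diagonal factors are positive definite and commute with $\Omega$. This proves the assertions on sign, rank and product. Multiplying out gives
\[
B_+-B_-=\varepsilon\begin{pmatrix}X+S^2&\varepsilon SX\\ \varepsilon SX&X-S^2\end{pmatrix},\qquad
T=\varepsilon\begin{pmatrix}S+SX&\varepsilon X^2\\ \varepsilon X^2&S-SX\end{pmatrix}.
\]
Thus $T'=\varepsilon^2X^2$ and $T''=\varepsilon SX$. As $\tr C=1$, we have $(\tr C)I-T'=S^2$, and Lemma~\ref{pack} and \eqref{chain} give $\Gamma=X$. Hence $B_+-B_-=\varepsilon\Psi$, so $g=0$ and $\Gamma_m=a_m(t)$.

For fixed $C$, the function $g(C,\cdot)$ is quadratic, with second order part at least $\frac12\|B\|^2$. The point $B(t)$ minimizes it over the convex set $B_\pm\succeq0$. The last inequality follows.
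\end{proof}

By \eqref{Phi}, $\Phi_G\ge0$ on $\mathcal E_+$, and its zeros there are exactly the points
\begin{equation}\label{zeros}
(C,B(t))\quad\text{with}\quad C\in\mathcal C,\quad t=C_{12},\quad a_m(t)=0 .
\end{equation}

\subsection{Embedding the model in an SDPP instance}

Partition the $d$ rows into six blocks, of sizes $1$, $2$, $2h$, $2h$, $d_2$ and $r-1$. Here $d_2=d-r-2-4h\ge2+4h$. Let
\[
\hat U=\diag(1,\,2I,\,0,\,0,\,I,\,3I).
\]
For $V\in\mathcal S^d$, let $V_1\in\mathcal E$ consist of its second, third and fourth diagonal blocks. Let $V_2$ and $V_3$ be its fifth and sixth diagonal blocks, and let $V_o$ be the part outside all six. The first block will absorb the trace term of $J_c$, and the fifth will restore total symmetry.

\begin{proposition}\label{embed}
There is $\varepsilon_0>0$ such that every form $G$ with $|G(\xi)-\|\xi\|^2|\le\varepsilon_0\|\xi\|^2$ admits an SDPP instance as in Proposition~\ref{real}, with the matrix $\hat U$ above, a number $\nu>0$ and a linear map $\mathcal R:\mathcal E\to\mathcal S^{d_2}$, with the following properties. Put $\hat c=c/(2\nu)$ and
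\[
\xi(U)=(U-\hat U)_1/\hat c,\qquad\mathcal U_c(\xi)=\hat U+\diag\big(z,\ \hat c\,\xi,\ \hat c\,\mathcal R\xi,\ \tfrac c2I\big),
\]
where $z$ is determined by $\tr\mathcal U_c(\xi)=\tr\hat U-c$. For all sufficiently small $c$:

(1) On the ball $\mathcal B=\{U\in\mathcal S^d:\|U-\hat U\|\le\frac14\}$, for a constant $j_c$,
\[
J_c(U)=j_c+\nu\hat c^2\,\Phi_G(\xi(U))+\Xi(U),\qquad\Xi(U)\asymp\|U-\mathcal U_c(\xi(U))\|^2 .
\]

(2) All global minimizers of \eqref{dc} lie in $\mathcal B$, and $U\succeq0$ implies $\xi(U)\in\mathcal E_+$. If $\xi\in\mathcal E_+$ and $\|\xi\|\le2$, then $\mathcal U_c(\xi)$ is positive semidefinite and interior to $\mathcal B$, and its diagonal blocks other than $\hat cB_\pm$ are positive definite.
\end{proposition}

\begin{proof}
Put $\nu=1/(1+\varepsilon_0)$. The form $\|\xi\|^2-\nu G(\xi)$ lies between $0$ and $2\varepsilon_0\|\xi\|^2$. As $\dim\mathcal S^{d_2}\ge\dim\mathcal E$, it equals $\|\mathcal R\xi\|^2$ for some $\mathcal R$ of norm at most $\sqrt{2\varepsilon_0}$. Write $\langle V_2,\mathcal RV_1\rangle=\sum R_{ijkl}V_{ij}V_{kl}$, where $i,j$ are rows of $V_1$ and $k,l$ are rows of $V_2$. Define
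\[
H(V)=H_0(V)-2\sum R_{ijkl}\,(V_{ij}V_{kl}+V_{ik}V_{jl}+V_{il}V_{jk}).
\]
This form is totally symmetric and within $O(\sqrt{\varepsilon_0})$ of $H_0$. For small $\varepsilon_0$, Proposition~\ref{real} gives an instance with $J(U)=H(U-\hat U)$. The last two products involve only entries of $V_o$. Hence, for some quadratic form $\pi$,
\begin{equation}\label{H}
H(V)=\tfrac12(\tr V)^2+\nu G(V_1)+\|V_2-\mathcal RV_1\|^2+\|V_3\|^2+\pi(V_o).
\end{equation}

For statement (1), we use the following bound \cite{LL}. If the two diagonal blocks of a symmetric $2\times2$ block matrix have spectra at distance $\omega>0$, then deleting the off-diagonal block $Z$ changes each ordered eigenvalue by at most $\|Z\|_2^2/\omega$. Let $U\in\mathcal B$ and $V=U-\hat U$, and write $\xi(U)=(C,B)$. Split off the sixth block of $U$, and then split the second block from what remains. Both gaps are at least $\frac12$, so
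\[
\|U\|_{(r)}=3r-1+\tr V_3+\hat c\,\lambda_1(C)+O(\|V_o\|^2),
\]
with a constant independent of $c$.

The matrix $Z=U-\mathcal U_c(\xi(U))$ satisfies $Z_1=0$, $Z_2=V_2-\mathcal RV_1$, $Z_3=V_3-\frac c2I$, $Z_o=V_o$ and $\tr Z=\tr V+c$. Completing the squares in \eqref{H} therefore gives
\[
J_c(U)=j_c+\nu\hat c^2\,\Phi_G(\xi(U))+H(Z)+c\,O(\|Z\|^2).
\]
Since $H$ is positive definite, (1) holds for small $c$.

For statement (2), the first assertion follows from $J_c(U)\ge H(U-\hat U)$ on $\mathcal S^d_+$ and $J_c(\hat U)=O(c)$. The others follow from the block form of $\hat U$ and from $\mathcal U_c(\xi)-\hat U=O(c)$.
\end{proof}

From now on, $\varepsilon$ is fixed so small that Proposition~\ref{core} holds, $\|B(t)\|\le1$, and the form \eqref{G} satisfies $|G(\xi)-\|\xi\|^2|\le\frac12\varepsilon_0\|\xi\|^2$.

\subsection{Slow convergence at every small penalty}

\begin{theorem}\label{slow}
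Let $q\ge2$, $d\ge r+40q$ and $M=2^{q^2}$. There is an SDPP instance as in Proposition~\ref{real} such that, for every sufficiently small $c$, problem \eqref{dc} has exactly two global minimizers. For one of them, $\bar U$, the following statements hold.

(1) Strict complementarity holds at $\bar U$, and the KL exponent at $\bar U$ is $1-1/M$.

(2) For each $\alpha>0$ there is a relatively open set $\mathcal O\subset\mathcal S^d_+$, with $\bar U$ in its closure, such that every run starting in $\mathcal O$ satisfies
\begin{equation}\label{exact}
\|U_l-\bar U\|\asymp l^{-1/(M-2)}\qquad(l\to\infty).
\end{equation}

(3) Let $U_0=\hat U$, the unique solution of the convex problem with $c=0$. For every sufficiently small $\alpha$, there is a nontrivial arc of admissible choices of $W_0$ for which every run satisfies \eqref{exact}.
\end{theorem}

\begin{proof}
Take $\delta=0$ and apply Proposition~\ref{embed} to the form \eqref{G}. By Lemma~\ref{roots}(1) and \eqref{zeros}, the zeros of $\Phi_G$ are the two points with $B=B(0)$ and $C=\diag(1,0)$ or $\diag(0,1)$. Their images under $\mathcal U_c$ are the global minimizers. For small $t$, let $C(t)$ be the point of $\mathcal C$ near $\diag(1,0)$ with off-diagonal entry $t$. Put
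\[
\gamma(t)=\mathcal U_c(C(t),B(t)),\qquad\bar U=\gamma(0),
\]
and let $\theta(U)$ be the entry $C_{12}$ of $\xi(U)$. We show that $\bar U$ is a valley point of order $M$. Statements (1) and (2) then follow from Proposition~\ref{rate}.

For condition (a), we have $\lambda_r(\bar U)=2+\hat c>2=\lambda_{r+1}(\bar U)$. By Proposition~\ref{embed}(1) and \eqref{Phi},
\[
F(U)=2\nu\hat c^2\langle B_+,B_-\rangle+O(\|U-\bar U\|^2),\qquad (C,B)=\xi(U).
\]
Hence $\bar Y=\diag(0,0,cB_-(0),cB_+(0),0,0)$. This matrix is positive semidefinite of rank $2h$, and $\bar Y\bar U=0$. Every $\gamma(t)$ has rank $d-2h$, so (a) holds and $\gamma$ lies in $\mathcal M$.

For condition (b), Lemma~\ref{roots}(1) gives $F(\gamma(t))=\nu\hat c^2\varepsilon\,a_m(t)^2\asymp t^M$. Let $U\succeq0$ be near $\bar U$, and put $\xi(U)=(C,B)$, $t=\theta(U)$ and $\omega=\sqrt{F(U)}$. The terms in Proposition~\ref{embed}(1) and \eqref{Phi} are nonnegative. So each of the quantities
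\[
\|U-\mathcal U_c(C,B)\|,\quad\dist(C,\mathcal C),\quad\langle B_+,B_-\rangle^{1/2},\quad\|B_+-B_--\varepsilon\Psi\|,\quad|\Gamma_m(C,B)|
\]
is $O(\omega)$. The second bound gives $C-C(t)=O(\omega)$. The third and fourth then give $g(C(t),B)=O(\omega^2)$, so $B-B(t)=O(\omega)$ by Proposition~\ref{core}. Consequently $U-\gamma(t)=O(\omega)$, and $a_m(t)=\Gamma_m(C(t),B(t))=O(\omega)$. Thus $t^M=O(\omega^2)$, which proves (b).

For statement (3), let $\mathcal O$ be the set of Proposition~\ref{rate} for $\bar\alpha=1$. The leading $r$-dimensional eigenspace of $\gamma(t)$ consists of the sixth block and the range of $C(t)$. It is also a leading eigenspace of $\hat U$, so $W_0=\nabla f_2(\gamma(t))$ is admissible. The quadratic $\phi=f_1-\langle W_0,\cdot\rangle$ majorizes $J_c$ and equals it at $\gamma(t)$. Expanding $\phi$ at $U_1$ and using \eqref{run}, we get
\[
J_c(\gamma(t))\ge J_c(U_1)-\tfrac32\alpha\|D_1\|\,\|\gamma(t)-U_1\|+\mu\|\gamma(t)-U_1\|^2 ,
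\]
where $H\ge\mu\|\cdot\|^2$. Lemma~\ref{descent} gives $\mu\|D_1\|^2\le J_c(\hat U)$. Therefore
\[
F(U_1)+\tfrac\mu2\|U_1-\gamma(t)\|^2\le K(t^M+\alpha^2),
\]
and $F(U_1)\ge0$ because $\bar U$ is a global minimizer. If $\alpha\le t^2$, then $F(U_1)=O(t^4)$ and $U_1-\gamma(t)=O(t^2)$, whereas $\|\gamma(t)-\bar U\|\asymp|t|$. So there is $t_0>0$ such that $U_1\in\mathcal O$ whenever $\sqrt\alpha\le t\le t_0$. For $\alpha<t_0^2$, these values of $t$ give the required arc.
\end{proof}

\begin{remark}
The convex solution $\hat U$ has $\lambda_r=\lambda_{r+1}$, and this cannot be avoided in an instance with injective $\mathcal A$ that has such a global minimizer for all small $c$. If there is a gap, then $\|\cdot\|_{(r)}$ is smooth on a fixed ball around the convex solution. For small $c$, the function $J_c$ is strongly convex on that ball, and the ball contains all global minimizers.
\end{remark}

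\subsection{Many local minima at every small penalty}

\begin{theorem}\label{many}
Let $q\ge2$ and $d\ge r+40q$. There is an SDPP instance as in Proposition~\ref{real} such that, for every sufficiently small $c$, problem \eqref{dc} has $2^{q^2-1}$ local minimizers with pairwise distinct values.
\end{theorem}

\begin{proof}
Take $\delta$ from Lemma~\ref{roots}(2). By \eqref{zeros}, $\Phi_G$ has finitely many zeros in $\mathcal E_+$. Among them are points $\xi_1,\dots,\xi_{2^{m-1}}$ whose entries $t_j=C_{12}\in[-\frac12,\frac12]$ are distinct. The quadratic form $\psi(\xi)=(\tr C+C_{12})^2$ takes the distinct values $(1+t_j)^2$ at these points.

Choose small disjoint closed balls around the $\xi_j$, contained in $\{\|\xi\|\le2\}$ and containing no other zero. Let $\xi_j^\zeta$ minimize $\Phi_G+\zeta\psi$ over the intersection of $\mathcal E_+$ with the $j$th ball. As $\zeta\downarrow0$, we have $\xi_j^\zeta\to\xi_j$, so $\xi_j^\zeta$ is eventually a local minimizer on $\mathcal E_+$. Its value lies between $\zeta\psi(\xi_j^\zeta)$ and $\zeta\psi(\xi_j)$, and hence equals $\zeta((1+t_j)^2+o(1))$.

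Fix $\zeta>0$ so small that these values are distinct and Proposition~\ref{embed} applies to $G+\zeta\psi$. For the resulting instance and all small $c$, the matrices $\mathcal U_c(\xi_j^\zeta)$ are local minimizers of \eqref{dc}. Their values $j_c+\nu\hat c^2\Phi_{G+\zeta\psi}(\xi_j^\zeta)$ are distinct.
\end{proof}

\begin{remark}
Each local minimizer of the rank constrained problem comes from a critical point of the quartic $P\mapsto J(PP^\top)$. That problem therefore has at most $5^{dr}$ local minimum values. For fixed $r$ and large $d$, a small penalty can create far more local minimum values than the rank constraint it replaces.
\end{remark}

\section{Conclusion}

Let $R^*$ be the infimum of the numbers $R$ such that every bounded run, on every instance of \eqref{dc} with given $d$ and $r$, converges at the rate $O(l^{-1/R})$. For $d\ge r+80$, Theorems~\ref{upper} and~\ref{slow} give
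\[
2^{\lfloor(d-r)/40\rfloor^2}-2\ \le\ R^*\ \le\ 2^{10d^2}.
\]
For $r\le d/2$, both $R^*$ and the largest number of local minimum values are thus $2^{\Theta(d^2)}$. The lower bounds hold for SDPP data with noise-free linear responses, a strongly convex loss and arbitrarily small penalties. Above the threshold $\bar c$, both quantities are $2^{O(dr)}$. So neither RIP, strict complementarity nor exact subproblem solves can supply a substantially better general rate in the convergence theorem of \cite{DSY}, and for $r\ll d$ the worst case occurs before the penalty becomes exact.

These are worst-case statements for fixed $c$, and the rates are asymptotic. They do not bound the cost of an outer loop that raises $c$ after a fixed tolerance is met, and they do not conflict with the experiments in \cite{DSY}. The best constant multiplying $d^2$ in the exponent remains open.

\end{document}
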